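# Minimax robust active learning for the unsampled part of a finite population

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Approximate linearity; column subset selection; finite population; hat matrix; leverage; minimax; transductive prediction; volume sampling.

*MSC 2020:* Primary 62K05, 62G35; secondary 62D05, 65F55

*Abstract:* In active learning from a finite population, the sampled responses need not be predicted. A sample can therefore reproduce the population more accurately than a regression fitted to a complete census, and we ask how large it must be. Given $N$ inputs and $d$ regressors, let $n^*(\epsilon)$ be the least number of responses from which the others can be predicted with expected total squared error at most $1+\epsilon$ times the census residual sum of squares, whatever the responses are. All sequential designs and all predictors are allowed, and $\epsilon\in(-1,1]$ may be zero or negative. For every hat matrix we show that $n^*(\epsilon)$ equals the value of an explicit convex program, up to an additive term of order $d\log(2n^*/d)$. Leverage, root-leverage and passive sampling rates arise as special or limiting cases. In general the leverage values are not enough: they determine the break-even size $n^*(0)$ to within a factor of order $\sqrt d$, and no better. For fixed $d$ this size is of order $\sum_k\sqrt k\,h_{(k)}$, where $h_{(k)}$ is the $k$th largest leverage value.

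## 1. INTRODUCTION AND SUMMARY

Nie, Wiens, & Zhai (2018), hereafter NWZ, study an investigator who knows the inputs $x_1,\dots,x_N$ of a population and can pay for only $n$ of the responses $y_1,\dots,y_N$. She relies on a model $f'(x)\theta$, with $d$ regressors, that is only approximately correct. Their minimax sampling weights are functions of the leverage values $h_i$, the diagonal elements of the population hat matrix $H$. The weights are proportional to $\sqrt{h_i}$ (method MVU) when random error dominates, and to $h_i$ (method MVB) when misspecification dominates.

The theory of NWZ integrates the prediction error over the whole population, while their experiments record it only at the $N-n$ unsampled points. These criteria differ because a sampled point both informs the fit and leaves the set of points to be predicted. The two effects are of relative orders $d/n$ and $n/N$. In the Monte Carlo study of NWZ these ratios are $0.02$ and $0.10$. In their case study, with $n=2{,}000$, they are $0.19$ and $0.04$.

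Once both effects are counted, a new question arises. *How many responses are needed to predict all the others with no more total error than is left by a least squares fit to a complete census?* We call this the break-even size. More generally we seek the least sample size $n^*(\epsilon)$ that guarantees $1+\epsilon$ times the census residual sum of squares.

Earlier work on robust active regression mostly scores a fitted member of the model on the whole population, so that $\epsilon<0$ is impossible. This is so in the asymptotic theory of Wiens (2000), Sugiyama (2006), NWZ and Azriel (2023). It is also so in the finite sample theory. Chen & Price (2019) show that order $d/\epsilon$ responses suffice with constant probability, and are necessary for some populations. Dereziński et al. (2019) bound expected losses under a ratio criterion like ours. Gittens & Magdon-Ismail (2023) treat the very small value $\epsilon=d/N$, and Gajjar et al. (2026) treat constrained parameters. Transductive design (Yu, Bi, & Tresp 2006) does target specified points, but minimizes a model-based variance.

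The closest results come from matrix approximation. Volume sampling of $n=d$ points gives the factor $d+1$ (Deshpande et al. 2006; Dereziński & Warmuth 2018; Cortinovis & Kressner 2024); Epperly (2025) explains the link with regression. The column selection theorem of Guruswami & Sinop (2012), combined with Lemma 1 below, gives $n^*(\epsilon)\le\lceil d/\epsilon\rceil+d-1$ for $\epsilon>0$. For rotation-invariant random measurements in place of individual responses, Epperly & Webber (2026) find the sharp factor
$$\frac{N-n}{N-d}\Big(1+\frac{d}{n-d-1}\Big).$$
This crosses one near $n=\sqrt{Nd}$, so that scale is not new. None of these factors depends on $H$. To our knowledge the size required by a given population was not known, even up to a constant factor.

Our main result, Theorem 1, is that for every population and every $\epsilon\in(-1,1]$,
$$\Phi(\epsilon)-4d-\frac d\pi\log_+\frac{\Phi(\epsilon)}d\;\le\; n^*(\epsilon)\;\le\;\Phi(\epsilon)+3d+2. \tag{1}$$
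Here $\log_+=\max(\log,0)$, and $\Phi$ is the value of a convex program. At break-even,
$$\Phi(0)=\min\Big\{\sum_{i=1}^N\|Re_i\|\;:\;RH=H,\ \|I-R\|\le1\Big\},$$
where the $e_i$ are the coordinate vectors and the matrix norm is spectral. Thus $n^*/\Phi\to1$ whenever $n^*/d\to\infty$, with no regularity conditions on the inputs.

The choice $R=H$ corresponds to sampling point $i$ with probability $\sqrt{h_i}$. Theorem 2 identifies the populations for which this choice is optimal. Theorem 3 and the examples show that it can be far from optimal.

The problems are formulated in Section 2 and solved in Section 3. Section 4 gives an explicit procedure, and Section 5 analyzes the examples described next. Proofs are in the Appendix.

### 1.1. Examples—Description

Suppose that the model has only an intercept. If we take a simple random sample and predict by its mean, the expected total error is $(N-n)(n+1)/\{n(N-1)\}$ times the census residual sum of squares. This is at most one exactly when $n\ge\sqrt N$.

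We shall consider three less symmetric cases. The first has sites of unequal sizes, like the ice thickness study of NWZ. The second is a pair of populations with identical leverage values, whose break-even sizes are of orders $d^{3/2}$ and $d$. In the third the inputs are heavy-tailed, and the break-even size can remain bounded as $N\to\infty$.

## 2. PROBLEM FORMULATION

Let $F$ be the $N\times d$ matrix with rows $f'(x_i)$, of rank $d<N$. After reparameterizing we may take $F'F=I$. Put $H=FF'=(h_{ij})$, $h_i=h_{ii}$ and $Q=I-H$. We assume that every $h_i>0$, as is the case if the model has an intercept. We write $\preceq$ for the Loewner order and $\langle A,B\rangle=\operatorname{tr}(A'B)$.

A *learner* queries coordinates of an unknown $y\in\mathbb R^N$. It may randomize, and each query may depend measurably on the earlier answers. It then reports a vector $\hat y$, which need not belong to the model. The learner *attains* $\epsilon$ if
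$$E\|\hat y-y\|^2\le(1+\epsilon)\,y'Qy\qquad\text{for all }y\in\mathbb R^N. \tag{2}$$
On the sample $S$ one can always report $\hat y_i=y_i$. The left side of (2) is then the expected total error at the unsampled points.

Let $n^*(\epsilon)$ be the least $n$ such that some learner making at most $n$ queries attains $\epsilon$. We take $-1<\epsilon\le1$, write $c=1+\epsilon$, and address two problems.

**P1)** Find $n^*(\epsilon)$ for a given $H$, together with the rates at which the points should be sampled.

**P2)** Determine how much of the answer can be read from the leverage values.

A *linear batch learner* draws a pair $(S,A)$ independently of $y$, where the columns of the $N\times N$ matrix $A$ vanish outside $S$, and reports $\hat y=Ay$. For positive definite $\Sigma$, write $\Sigma/S=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}$. The following reduction is of a kind familiar in information-based complexity (Traub, Wasilkowski, & Woźniakowski 1988; Mathé 1993).

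**Lemma 1.** *For $1\le n\le N$ the following are equivalent.*

*(i) Some learner making at most $n$ queries attains $\epsilon$.*

*(ii) For every positive definite $\Sigma$ there is a set $S$ of size $n$ with $\operatorname{tr}(\Sigma/S)\le c\operatorname{tr}(Q\Sigma)$.*

*(iii) Some linear batch learner with $|S|=n$ attains $\epsilon$.*

In (iii) we must have $AF=F$, so $n^*(\epsilon)\ge d$.

**Remark 2.1.** Criterion (2) treats all departures from the model as arbitrary, like the case $\nu=1$ of NWZ. A learner satisfying it also protects against random error. If $y=F\theta+\psi+\text{noise}$, with $F'\psi=0$ and uncorrelated errors of mean zero and variance $\sigma^2$, its risk is at most $c\{\|\psi\|^2+(N-d)\sigma^2\}$. Our lower bounds refer to (2) itself.

**Remark 2.2.** If $\Sigma=Z'Z$, then $\operatorname{tr}(\Sigma/S)$ is the squared Frobenius error of projecting $Z$ onto the span of its columns in $S$. Hence $n^*(\epsilon)$ is also the least number of columns that approximates every matrix $Z$ to within $(1+\epsilon)\|Z-ZH\|_F^2$. Theorem 1 thus also settles this column selection problem, to the accuracy in (1), for each prescribed subspace.

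## 3. SOLUTIONS

### 3.1. Solution to P1): the minimax sample size

Consider the linear smoothers whose residual sum of squares never exceeds that of least squares:
$$\mathcal R=\{R:(I-R)'(I-R)\preceq Q\}=\{R:RH=H,\ \|I-R\|\le1\}.$$
This set is compact and convex, and contains $H$. Define $\ell_i(R)=\|Re_i\|^2$, so that $\ell_i(H)=h_i$. On $\mathcal R$ we have $\ell_i(R)>0$, because $\|e_i-Re_i\|^2\le1-h_i<1$.

Let
$$g_\epsilon(u)=\tfrac12\big(\sqrt{\epsilon^2+4u}-\epsilon\big)$$
be the larger root $p$ of $p(p+\epsilon)=u$, and define
$$\Phi(\epsilon)=\min_{R\in\mathcal R}\sum_{i=1}^Ng_\epsilon\{\ell_i(R)\}. \tag{3}$$
The objective is convex in $R$. Fix a minimizer $R^*$, and call $p_i^*=g_\epsilon\{\ell_i(R^*)\}$ the *minimax rates*. Both $p_i^*$ and $p_i^*+\epsilon$ are positive.

Problem (3) can be written as a design problem. Call a vector $p$ *admissible* if every $\epsilon+2p_i>0$. For such $p$ put $b_i=1/(\epsilon+2p_i)$, $B=\operatorname{diag}(b_i)$, and
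$$J(B)=\min_{R\in\mathcal R}\operatorname{tr}(RBR'),\qquad K(p)=\sum_ib_ip_i^2+J(B). \tag{4}$$
Since $\operatorname{tr}(RBR')=\sum_ib_i\ell_i(R)$ and
$$b_i(p_i^2+u)=g_\epsilon(u)+b_i\{p_i-g_\epsilon(u)\}^2, \tag{5}$$
we have
$$\Phi(\epsilon)=\min_pK(p)=K(p^*),$$
and $R^*$ attains the minimum in (4) when $p=p^*$. That minimum has a closed form.

**Lemma 2.** *Let $B$ be diagonal and positive definite. For $t>0$ define*
$$W_t=(t^2I+B^2)^{-1},\qquad H_t=F(F'W_tF)^{-1}F'W_t,\qquad X_t=F'B^2W_tF.$$
*The unique minimizer in (4) is*
$$R_B=I-(BQB)^{1/2}B^{-1}=\frac2\pi\int_0^\infty BW_tH_t\,dt. \tag{6}$$
*It satisfies $(I-R_B)'(I-R_B)=Q$, and*
$$J(B)=\frac2\pi\int_0^\infty\{-\log\det(I-X_t)-\operatorname{tr}X_t\}\,dt. \tag{7}$$

**Theorem 1.** *The bounds (1) hold for every population and every $\epsilon\in(-1,1]$. Moreover, suppose that a linear batch learner, of fixed or random size, attains $\epsilon$. Then its inclusion probabilities $p_i=\Pr(i\in S)$ are admissible, and*
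$$\sum_ip_i\ \ge\ K(p)-4d-\frac d\pi\log_+\frac{K(p)}d. \tag{8}$$

**Remark 3.1.** By (8), the inclusion probabilities of any nearly optimal linear batch learner nearly minimize $K$. We do not know whether the logarithmic term is necessary.

**Remark 3.2.** Row $i$ of (6) is an average of weighted least squares predictions at $x_i$, with $t$ drawn from a half-Cauchy law of scale $b_i$. As the scale varies with $i$, these predictions generally leave the model. In (7), $I-X_t$ is the information matrix for the weights $t^2/(t^2+b_i^2)$. Thus $J$ is an integrated D-optimality criterion minus $\sum_ib_ih_i$.

### 3.2. Solution to P2): the role of the leverage values

We first locate the sampling schemes of NWZ within this solution.

**Theorem 2.** *(a) We have*
$$\Phi(\epsilon)\le\sum_ig_\epsilon(h_i)\le\tfrac12\big(\sqrt{\epsilon^2N^2+4Nd}-\epsilon N\big).$$
*The first inequality is an equality if and only if $h_{ij}=0$ whenever $h_i\ne h_j$.*

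*(b) If $\epsilon>0$ then $\Phi(\epsilon)\le d/\epsilon$ and, with $h_{\max}=\max_ih_i$,*
$$\frac1d\sum_i\Big(\sqrt{\epsilon p_i^*}-\sqrt{h_i}\Big)^2\le\frac{2\sqrt{h_{\max}}}{\epsilon}.$$

*(c) If $0<\epsilon<1$ then $\Phi(-\epsilon)=N\epsilon+\Phi(\epsilon)$. The minimax rates for $-\epsilon$ are those for $\epsilon$, each increased by $\epsilon$.*

**Remark 3.3.** By (b), when $\epsilon\gg\sqrt{h_{\max}}$ the minimax rates are close to the MVB rates $h_i/\epsilon$. At break-even, under the condition in (a), the MVU rates $\sqrt{h_i}$ are minimax, although our formulation has no random error. By (c), when $-\epsilon\gg\sqrt{d/N}$ almost all of the budget is spread uniformly, as in passive learning. Parts (b) and (c) together also give a minimax interpretation of the mixtures of uniform and leverage sampling proposed by Ma, Mahoney, & Yu (2015).

The condition in (a) is restrictive. In straight line regression it fails as soon as two distinct inputs lie on the same side of the mean. The resulting gap persists in large populations. If each input is replicated $r$ times then $\sum_i\sqrt{h_i}$ is multiplied by $\sqrt r$, while the smoother $R^*\otimes(1_r1_r'/r)$ shows that $\Phi(0)$ is multiplied by at most $\sqrt r$.

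The next result shows how the off-diagonal elements of $H$ enter.

**Theorem 3.** *For admissible $p$,*
$$\frac14\sum_{i,j}\frac{h_{ij}^2}{\epsilon+p_i+p_j}\ \le\ J(B)\ \le\ \sum_{i,j}\frac{h_{ij}^2}{\epsilon+p_i+p_j}. \tag{9}$$
*If $h_{(1)}\ge\dots\ge h_{(N)}$ are the ordered leverage values and $\Lambda=\sum_k\sqrt k\,h_{(k)}$, then*
$$\frac{\Lambda}{4\sqrt d}\le\Phi(0)\le3\Lambda. \tag{10}$$

By (1) and $n^*\ge d$, the size $n^*$ is within universal constant factors of $\Phi+d$. So for fixed $d$ the break-even size is of exact order $\Lambda$. Example 2 shows that both ends of (10) are attained, up to constants.

## 4. COMPUTATIONAL ISSUES

By (7), evaluating $K$ requires only a one-dimensional integral involving $d\times d$ matrices. One may minimize it directly, or alternate the updates $R\leftarrow R_B$ and $p_i\leftarrow g_\epsilon\{\ell_i(R)\}$. By (5), a cycle of these updates cannot increase $K$.

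The learner behind the upper bound in (1) comes from a separation argument and is not explicit. The following explicit one uses the same rates, at a small additional cost. Fix an integer $k\ge1$.

1. Draw $k$ independent $d$-point subsets, each with probability equal to the squared determinant of the corresponding rows of $F$. Fit the model exactly to each, and let $\tilde\theta$ be the average of the $k$ estimates.
2. Include each point $i$ in a further sample $S$, independently, with probability $\tilde p_i=\min(1,p_i^*+h_i)$.
3. With residuals $u_i=y_i-f'(x_i)\tilde\theta$, report
$$\hat y=F\tilde\theta+\sum_{i\in S}u_i\big\{e_i+(\tilde p_i^{-1}-1)R^*e_i\big\}.$$

**Theorem 4.** *This learner queries at most $\Phi(\epsilon)+(k+1)d$ responses on average, and attains*
$$\epsilon+\frac{d|\epsilon|+4h_{\max}\sqrt{Nd}}{k}.$$

Suppose that $d$ is fixed, $h_{\max}=O(1/N)$ and $\Phi\to\infty$, and let $k\to\infty$ with $k=o(\Phi)$. The learner then uses at most $(1+o(1))n^*(\epsilon)$ responses on average, and attains $\epsilon+o(|\epsilon|+N^{-1/2})$.

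## 5. EXAMPLES—ANALYSIS

**Example 1: sites of unequal sizes.** Fit a separate mean at each of $d$ sites, of sizes $N_1,\dots,N_d$. The condition of Theorem 2(a) holds, and the minimax rates allocate
$$\tfrac12\Big(\sqrt{\epsilon^2N_j^2+4N_j}-\epsilon N_j\Big)$$
responses to site $j$. For large sites, as $\epsilon$ decreases through zero, this passes from equal allocation $1/\epsilon$, through $\sqrt{N_j}$, to proportional allocation $|\epsilon|N_j$.

**Example 2: equal leverages, unequal costs.** Let $d\ge2$ and $N=d+d^3$. The first population has hat matrix
$$(I_d-d^{-1}1_d1_d')\oplus d^{-3}1_{d^3}1_{d^3}'.$$
It has $d$ leverage values equal to $1-1/d$, and $d^3$ equal to $d^{-3}$. Theorem 2(a) gives $\Phi(0)=\sqrt{d(d-1)}+d^{3/2}$. Hence $n^*(0)=d^{3/2}+O(d\log d)$.

The second population has a block diagonal hat matrix, with $d$ blocks $vv'$ of size $1+d^2$. Here $v=a\cos\alpha+b\sin\alpha$, where $a=e_1$, $b=(0,d^{-1},\dots,d^{-1})'$ and $\sin^2\alpha=1/d$, with $\alpha$ acute. Its leverage values are those of the first population. In each block define $R$ by
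$$I-R=b\,(b\cos\alpha-a\sin\alpha)'+(I-aa'-bb').$$
This is a contraction that annihilates $v$. The first column of $R$ has norm at most $\sqrt2$. Each of the other $d^2$ columns has norm $(1-\cos\alpha)/d\le d^{-2}$. Thus $\Phi(0)\le(1+\sqrt2)d$, and $n^*(0)\le6d+2$.

No rule that sees only the leverage values can distinguish these two populations. Both have $\Lambda$ of order $d^{3/2}$.

**Example 3: heavy-tailed inputs.** Consider regression through the origin with $x_k=k^{-1/\gamma}$, where $1<\gamma<2$. Up to scale these are the quantiles of a Pareto law with tail index $\gamma$. Then $h_{(k)}\asymp k^{-2/\gamma}$, and Theorems 1 and 3 give
$$n^*(0)\asymp\begin{cases}N^{3/2-2/\gamma},&4/3<\gamma<2,\\ \log N,&\gamma=4/3,\\ 1,&1<\gamma<4/3.\end{cases}$$
The root-leverage total $\sum_i\sqrt{h_i}\asymp N^{1-1/\gamma}$ is polynomially larger throughout.

## APPENDIX

*Proof of Lemma 1.* Clearly (iii) implies (i).

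Assume (i), and add queries if necessary so that exactly $n$ distinct points are sampled. Let $y\sim N(0,\Sigma)$ be independent of the learner's randomization. Given that randomization, the event that the sample equals a given set $S$ is determined by $y_S$. On this event the conditional covariance of $y$, given all that was seen, is therefore $\Sigma/S$. Hence
$$c\operatorname{tr}(Q\Sigma)\ge E\|\hat y-y\|^2\ge E\operatorname{tr}(\Sigma/S),$$
and (ii) follows.

Assume (ii). Let $\mathcal M$ be the set of symmetric matrices $M$ with $M\succeq\sum_S\omega_ST_S'T_S$, for some probabilities $\omega_S$ on the sets of size $n$ and some matrices $T_S$ such that $I-T_S$ vanishes outside the columns in $S$. Statement (iii) follows if $cQ\in\mathcal M$.

The set $\mathcal M$ is convex, since $T\mapsto T'T$ is convex in the Loewner order. It is also closed. Indeed, along a convergent sequence we may assume that each $\omega_S$ converges. If its limit is positive then $T_S$ is bounded and has a convergent subsequence, and the remaining terms may be discarded.

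If $cQ\notin\mathcal M$, there is a symmetric $\Sigma$ with $\inf_{\mathcal M}\operatorname{tr}(\Sigma M)>c\operatorname{tr}(\Sigma Q)$. As $\mathcal M$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. The strict inequality survives adding a small multiple of $I$ to $\Sigma$, so we may take $\Sigma\succ0$. For the set $S$ given by (ii), define $T_Sy=y-\Sigma_{\cdot S}\Sigma_{SS}^{-1}y_S$. Then $\operatorname{tr}(\Sigma T_S'T_S)=\operatorname{tr}(\Sigma/S)\le c\operatorname{tr}(\Sigma Q)$, a contradiction. ■

*Proof of Lemma 2.* Let $D=(QB^2Q)^{1/2}$ and $U=BD^+$, where $+$ denotes the Moore–Penrose inverse. Then
$$U'U=Q,\qquad UQ=U,\qquad UD=BQ.$$
The matrix $UB=BD^+B$ is positive semidefinite with square $BQB$. So $I-U$ is the matrix $R_B$ given by the first expression in (6), and it lies in $\mathcal R$.

We have $BQB\preceq B^2$ and $(QBQ)^2\preceq D^2$. Since the matrix square root is monotone,
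$$G:=R_BB=B-(BQB)^{1/2}\succeq0,\qquad D-QBQ\succeq0.$$
Also $GQ=U(D-QBQ)$. If $R\in\mathcal R$ and $T=I-R$, then $T=TQ$ and $\|T'U\|\le1$. Therefore
$$\langle T,G\rangle=\operatorname{tr}\{T'U(D-QBQ)\}\le\operatorname{tr}(D-QBQ)=\langle U,G\rangle.$$
Equivalently,
$$\langle R,G\rangle\ge\langle R_B,G\rangle=\operatorname{tr}(R_BBR_B')\qquad\text{for all }R\in\mathcal R. \tag{A.1}$$
The strictly convex function $\operatorname{tr}(RBR')$ has gradient $2G$ at $R_B$, so $R_B$ is its unique minimizer on $\mathcal R$.

The matrix $W_t(I-H_t)$ is symmetric and annihilates $F$, and premultiplying it by $QW_t^{-1}Q=t^2Q+D^2$ gives $Q$. Hence it equals $(t^2Q+D^2)^+$. Since $\int_0^\infty(t^2+\lambda^2)^{-1}dt=\pi/(2\lambda)$ for $\lambda>0$,
$$U=\frac2\pi\int_0^\infty BW_t(I-H_t)\,dt=I-\frac2\pi\int_0^\infty BW_tH_t\,dt.$$
This proves (6).

From $U'U=Q$ we obtain
$$R_B'R_B=R_B+R_B'-H, \tag{A.2}$$
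so that $J(B)=2\operatorname{tr}(BR_B)-\operatorname{tr}(BH)$. Here $\operatorname{tr}(BH)=(2/\pi)\int_0^\infty\operatorname{tr}X_t\,dt$. Because $I-X_t=t^2F'W_tF$, and $t^2W_t$ has derivative $2tB^2W_t^2$,
$$t\,\frac{\mathrm d}{\mathrm dt}\log\det(I-X_t)=2\operatorname{tr}(B^2W_tH_t).$$
Use (6) and integrate by parts. The boundary terms are $O(t|\log t|)$ at zero and $O(1/t)$ at infinity. Thus
$$2\operatorname{tr}(BR_B)=-\frac2\pi\int_0^\infty\log\det(I-X_t)\,dt,$$
which gives (7). ■

The proof of Theorem 1 needs two further lemmas.

**Lemma A.1.** *If every $b_i\ge1/3$ and $K\ge\max\{J(B),d\}$, then $\operatorname{tr}R_B\le3d+(d/\pi)\log(K/d)$.*

*Proof.* Put $Y_t=t^2F'BW_t^2F$. By (6),
$$\operatorname{tr}R_B=\frac2\pi\int_0^\infty\operatorname{tr}\{(I-X_t)^{-1}Y_t\}\,dt.$$
Let $\kappa(t)=\min\{3,1/(2t)\}$. Then $b_i/(t^2+b_i^2)\le\kappa(t)$, and so $Y_t\preceq\kappa(t)(I-X_t)$. Let $r(t)\le d$ be the number of eigenvalues of $X_t$ that exceed $1/2$. Computing the trace in an eigenbasis of $X_t$ gives
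$$\operatorname{tr}\{(I-X_t)^{-1}Y_t\}\le2\operatorname{tr}Y_t+r(t)\kappa(t).$$
We have $\int_0^\infty\operatorname{tr}Y_t\,dt=\pi d/4$. The function $-\log(1-x)-x$ is nonnegative on $[0,1)$ and exceeds $1/6$ for $x>1/2$. Hence (7) gives $(2/\pi)\int_0^\infty r(t)\,dt\le6K$. Splitting the integral of $r\kappa$ at $t_0=10K/d$ yields
$$\operatorname{tr}R_B\le d+\frac d\pi\{1+\log(6t_0)\}+\frac{3K}{t_0}.$$
The claim follows, as $1+(1+\log60)/\pi+0.3<3$. ■

The next lemma is a fixed-size version of a known identity for determinantal sampling (see Dereziński, Khanna, & Mahoney 2020). The expectation formula in its proof is also known (Rodomanov & Kropotov 2020).

**Lemma A.2.** *Let $L$ be positive definite, and let $n$ be an integer with $1+\operatorname{tr}\{L(I+L)^{-1}\}\le n<N$. Draw a set $S$ of size $n$ with probability proportional to $\det L_{SS}$. Then $E[L/S]\preceq L(I+L)^{-1}$.*

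*Proof.* Write $L=\sum_j\lambda_jv_jv_j'$ with orthonormal $v_j$. Let $s_k$ be the $k$th elementary symmetric function of the eigenvalues, and $s_k^{(j)}$ the same with $\lambda_j$ omitted. Differentiating $\sum_S\det L_{SS}=s_n$ with respect to $L$ gives
$$\sum_S\det(L_{SS})\,[L_{SS}^{-1}]=\sum_js_{n-1}^{(j)}v_jv_j',$$
where the brackets denote padding with zeros. Now $L/S=L-L[L_{SS}^{-1}]L$ and $s_n=s_n^{(j)}+\lambda_js_{n-1}^{(j)}$. Hence
$$E[L/S]=\sum_j\frac{\lambda_j}{1+\lambda_js_{n-1}^{(j)}/s_n^{(j)}}\,v_jv_j'.$$
As a function of $k$, $s_k^{(j)}$ is proportional to the mass function of a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$, $i\ne j$. Such a mass function is unimodal, and its modes are within one of its mean (Darroch 1964). The mean here is less than $n-1$. Therefore $s_{n-1}^{(j)}\ge s_n^{(j)}$, which proves the lemma. ■

*Proof of Theorem 1: the lower bounds.* Let a linear batch learner attain $\epsilon$, and put $T=I-A$. Then $E[T'T]\preceq cQ$. By Jensen's inequality,
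$$R_0=I-c^{-1/2}E[T]\in\mathcal R.$$
If $i\notin S$ then $Te_i=e_i$. Consequently
$$0\le E\big[\|Te_i\|^2\,1_{i\in S}\big]\le c(1-h_i)-(1-p_i)<p_i+\epsilon.$$
It follows that $p$ is admissible and that $|\epsilon|\le\epsilon+2p_i\le3$.

Let $Z$ have columns $z_i=E[Te_i1_{i\in S}]$. By the Cauchy–Schwarz inequality $\|z_i\|^2\le p_i(p_i+\epsilon)$, so
$$\zeta:=\operatorname{tr}(ZBZ')\le\sum_ib_ip_i(p_i+\epsilon).$$
Since $E[T]=I-\operatorname{diag}(p_i)+Z$, we have
$$-Z=\sqrt c\,R_0-\operatorname{diag}(\sqrt c-1+p_i),\qquad \sqrt c-1+p_i\le\frac1{2b_i}.$$

Take the inner product with $G=R_BB$, whose diagonal elements $b_i(R_B)_{ii}$ are nonnegative. Writing $J=J(B)$, we obtain
$$\sqrt c\,J-\tfrac12\operatorname{tr}R_B\ \le\ \langle-Z,G\rangle\ \le\ \sqrt{\zeta J}\ \le\ \frac{\zeta}{2\sqrt c}+\frac{\sqrt c\,J}2.$$
The first inequality uses (A.1), and the second is Cauchy–Schwarz. Hence $cJ\le\zeta+\sqrt c\operatorname{tr}R_B$.

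If $\epsilon\ge0$, this gives $J\le\zeta+\operatorname{tr}R_B$. If $\epsilon<0$, it gives the same bound with the extra term $|\epsilon|J\le|\epsilon|\operatorname{tr}(BH)\le d$. In both cases
$$K(p)\le\sum_ib_i\{p_i^2+p_i(p_i+\epsilon)\}+d+\operatorname{tr}R_B=\sum_ip_i+d+\operatorname{tr}R_B.$$
Lemma A.1 now proves (8) when $K(p)\ge d$. Otherwise (8) is trivial.

By Lemma 1 there is a linear batch learner attaining $\epsilon$ with $\sum_ip_i=n^*(\epsilon)$. The right side of (8) increases with $K(p)$, and $K(p)\ge\Phi(\epsilon)$. This proves the lower bound in (1). ■

*Proof of Theorem 1: the upper bound.* We verify condition (ii) of Lemma 1 by comparing exact observation of a few responses with noisy observation of all of them.

Let $U=I-R^*$, so that $U'U=Q$ by Lemma 2. Put $\bar c=\max(1,c)$, and choose numbers $m_i>\bar c\,(p_i^*+h_i)$ with $m_i\ne1$. We claim that there are real numbers $w_i$ with
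$$\|w_ie_i-\sqrt c\,Ue_i\|^2<m_i(w_i^2-1). \tag{A.3}$$
The left side minus the right side is the quadratic
$$(1-m_i)w_i^2-2\sqrt c\,U_{ii}w_i+c(1-h_i)+m_i.$$
If $m_i>1$, it is negative for large $w_i$. If $m_i<1$, it takes a negative value when its discriminant is positive, that is, when
$$m_i(m_i+\epsilon-ch_i)>c(1-h_i-U_{ii}^2).$$
This holds because $m_i>cp_i^*>0$, $m_i+\epsilon-ch_i>p_i^*+\epsilon>0$, and
$$1-h_i-U_{ii}^2=\sum_{j\ne i}(R^*_{ji})^2\le\ell_i(R^*)=p_i^*(p_i^*+\epsilon).$$
The claim follows, and (A.3) forces $w_i^2>1$.

Put $\Omega=\operatorname{diag}(w_i)$, $\Delta=\Omega^2-I\succ0$, $m=\sum_im_i$ and $n=\lceil m\rceil+1$. We show that $n^*(\epsilon)\le n$. This is trivial if $n\ge N$, so suppose that $n<N$.

Given $\Sigma\succ0$, let $V=(\Sigma^{-1}+\Delta)^{-1}$ and $L=\Delta^{1/2}\Sigma\Delta^{1/2}$. Then $\Delta^{1/2}V\Delta^{1/2}=L(I+L)^{-1}$. Condition (ii) is unchanged by rescaling $\Sigma$, while $\operatorname{tr}(\Delta V)$ ranges over $(0,N)$ under rescaling. We may therefore assume that $\operatorname{tr}(\Delta V)=m$.

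Suppose that $y$ and $\xi$ are independent and centred, with covariances $\Sigma$ and $\Delta^{-1}$. Then $V$ is the error covariance of the best linear predictor of $y$ from $y+\xi$. Comparing it with the predictor $(I-T)(y+\xi)$, for $T=\sqrt c\,\Omega^{-1}U$, gives
$$V\preceq T\Sigma T'+(I-T)\Delta^{-1}(I-T)'.$$
Take the trace against $\Omega^2=I+\Delta$ and use (A.3):
$$\operatorname{tr}V+m\le c\operatorname{tr}(Q\Sigma)+\sum_i\frac{\|w_ie_i-\sqrt c\,Ue_i\|^2}{w_i^2-1}\le c\operatorname{tr}(Q\Sigma)+m.$$
Thus $\operatorname{tr}V\le c\operatorname{tr}(Q\Sigma)$.

As $\Delta$ is diagonal, $L/S=\Delta^{1/2}(\Sigma/S)\Delta^{1/2}$. Lemma A.2 therefore gives a random set of size $n$ with $E[\Sigma/S]\preceq V$. Some realization of this set satisfies (ii).

Letting $m$ decrease to $\bar c\,(\Phi+d)$ yields $n^*(\epsilon)\le\bar c\,(\Phi+d)+2$. This suffices if $\epsilon\le0$. If $\epsilon>0$ then $g_\epsilon(u)\le u/\epsilon$, and the choice $R=H$ gives $\epsilon\Phi\le d$. Hence $\bar c\,(\Phi+d)\le\Phi+3d$. ■

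*Proof of Theorem 2.* (a) Take $R=H$ in (3), and then use the concavity of $g_\epsilon$ and $\sum_ih_i=d$.

For the case of equality, let $b_i=(\epsilon^2+4h_i)^{-1/2}$, which is the derivative of $g_\epsilon$ at $h_i$. The convex objectives in (3) and (4) then have the same gradient at $H$. So $H$ solves (3) if and only if $R_B=H$. If $R_B=H$, then $G=HB$ is symmetric and $B$ commutes with $H$. Conversely, if they commute then $(BQB)^{1/2}=QB$ and $R_B=H$. Finally, $BH=HB$ is the stated condition.

(b) We showed above that $\epsilon\Phi\le d$. Since $R^*H=H$,
$$d=\langle R^*,H\rangle\le\sum_i\sqrt{h_i\,p_i^*(p_i^*+\epsilon)}\le\sqrt{h_{\max}}\,\Phi+\sum_i\sqrt{\epsilon p_i^*h_i}.$$
Therefore
$$\sum_i\big(\sqrt{\epsilon p_i^*}-\sqrt{h_i}\big)^2=\epsilon\Phi+d-2\sum_i\sqrt{\epsilon p_i^*h_i}\le2\sqrt{h_{\max}}\,\Phi\le\frac{2d\sqrt{h_{\max}}}\epsilon.$$

(c) This follows from $g_{-\epsilon}=\epsilon+g_\epsilon$. ■

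*Proof of Theorem 3.* Direct integration gives
$$\frac2\pi\int_0^\infty\operatorname{tr}X_t^2\,dt=\sum_{i,j}h_{ij}^2\frac{b_ib_j}{b_i+b_j}=\frac12\sum_{i,j}\frac{h_{ij}^2}{\epsilon+p_i+p_j}.$$
The lower bound in (9) follows from (7), since $-\log(1-x)-x\ge x^2/2$.

For the upper bound, let $x(t)$ be the $k$th largest eigenvalue of $X_t$. It suffices to show, for each $k$, that
$$\int_0^\infty\{2x^2+\log(1-x)+x\}\,dt\ge0. \tag{A.4}$$
Write $x=\beta^2/(t^2+\beta^2)$, where $\beta(t)$ is locally Lipschitz and lies between $\min_ib_i$ and $\max_ib_i$. Then $\beta^2$ is the $k$th largest eigenvalue of $(F'W_tF)^{-1}-t^2I$. The quadratic form of this matrix at $u$ is
$$\min_{v:\,F'v=u}\big\{\|Bv\|^2+t^2(\|v\|^2-\|u\|^2)\big\}.$$
Since $\|v\|\ge\|u\|$, this is nondecreasing in $t$. Hence so is $\beta$.

Put $z=\beta/t$, and write the integrand of (A.4) as $\chi(z)$. Differentiation gives
$$\frac{\mathrm d\chi}{\mathrm dz}=\frac{2z^3(3-z^2)}{(1+z^2)^3}=z\,\frac{\mathrm d\Psi}{\mathrm dz},\qquad\Psi(z)=\frac{2z^3}{(1+z^2)^2}\ge0.$$
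As $z\asymp1/t$, both $t\chi(z)$ and $\beta\Psi(z)$ vanish as $t\to0$ and as $t\to\infty$. Two integrations by parts give
$$\int_0^\infty\chi(z)\,dt=-\int_0^\infty\beta\,\mathrm d\Psi(z)=\int_0^\infty\Psi(z)\,\mathrm d\beta\ge0.$$
This proves (9).

Now let $\epsilon=0$, so that $K(p)=\frac12\sum_ip_i+J(B)$. For the upper bound in (10), label the points so that $h_k=h_{(k)}$, and put $\tau_k=\sum_{j\ge k}h_j$. By (9) and $h_{ij}^2\le h_ih_j$, we have $J(B)\le2\sum_kh_k\tau_k/p_k$. Taking $p_k=2\sqrt{h_k\tau_k}$ gives
$$\Phi(0)\le2\sum_k\sqrt{h_k\tau_k}\le2\Lambda^{1/2}\Big(\sum_k\frac{\tau_k}{\sqrt k}\Big)^{1/2}\le2\sqrt2\,\Lambda.$$
The last step uses $\sum_{k\le j}k^{-1/2}\le2\sqrt j$.

For the lower bound, relabel the points so that $p_1^*\ge\dots\ge p_N^*$. For $j\ge0$ with $2^j\le N$, let
$$I_j=\{k\le N:2^j\le k<2^{j+1}\},\qquad q_j=p^*_{2^j},\qquad \eta_j=\sum_{k\in I_j}h_k.$$
Then $\sum_kp_k^*\ge\frac12\sum_j2^jq_j$. The principal submatrix of $H$ on $I_j$ has trace $\eta_j$ and rank at most $d$, so the sum of its squared elements is at least $\eta_j^2/d$. By (9),
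$$\Phi(0)=K(p^*)\ge\sum_j\Big(\frac{2^jq_j}4+\frac{\eta_j^2}{8dq_j}\Big)\ge\sum_j\frac{2^{j/2}\eta_j}{\sqrt{8d}}\ge\frac1{4\sqrt d}\sum_k\sqrt k\,h_k.$$
The last sum is at least $\Lambda$, by the rearrangement inequality. ■

*Proof of Theorem 4.* The bound on the expected sample size is immediate.

Let $\psi=Qy$ and $\delta=\tilde\theta-F'y$, so that the full residual vector is $u=\psi-F\delta$. We first recall an argument of Ermakov & Zolotukhin (1960). Take $k=1$, and let $\tilde F$ be $F$ with its first column replaced by $\psi$. Cramer's rule and the Cauchy–Binet formula give
$$E\delta_1=\det(F'\tilde F)=0,\qquad E\delta_1^2\le\det(\tilde F'\tilde F)=\|\psi\|^2.$$
Rotating the columns of $F$ gives the same in every direction. For general $k$, therefore, $E\delta=0$ and $E[\delta\delta']\preceq\|\psi\|^2I/k$.

Let $P=\operatorname{diag}(\tilde p_i)$ and $\ell_i=\ell_i(R^*)$. Given $\tilde\theta$, the error $\hat y-y$ has mean $-(I-R^*)(I-P)u$ and total variance $\sum_iv_iu_i^2$, where
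$$v_i=\tilde p_i(1-\tilde p_i)\big\|e_i+(\tilde p_i^{-1}-1)R^*e_i\big\|^2=\tilde p_i(1-\tilde p_i)+(1-\tilde p_i)^2\Big(h_i+\frac{\ell_i}{\tilde p_i}\Big).$$
Here we used $2R^*_{ii}=\ell_i+h_i$, from (A.2). If $\tilde p_i<1$ then $h_i+\ell_i/\tilde p_i\le h_i+p_i^*+\epsilon=\tilde p_i+\epsilon$. Hence
$$v_i\le2\tilde p_i-\tilde p_i^2+\epsilon,$$
and this also holds when $\tilde p_i=1$.

The conditional risk is $u'Mu$, with $M=(I-P)Q(I-P)+\operatorname{diag}(v_i)\preceq(1+\epsilon)I$. Since $Q(I-P)F=-QPF$,
$$\operatorname{tr}(F'MF)\le\sum_ih_i(\tilde p_i^2+v_i)\le\sum_ih_i(\epsilon+2p_i^*+2h_i).$$
Now $\epsilon+2p_i^*=|\epsilon|+2g_{|\epsilon|}(\ell_i)$, and $\sum_ig_{|\epsilon|}(\ell_i)=\Phi(|\epsilon|)\le\sqrt{Nd}$ by Theorem 2. Thus $\operatorname{tr}(F'MF)\le d|\epsilon|+4h_{\max}\sqrt{Nd}$. The result follows from
$$E[u'Mu]\le\psi'M\psi+\frac{\|\psi\|^2}{k}\operatorname{tr}(F'MF).\qquad■$$
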